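\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tc}{\overline{T}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Output-Sensitive Kronecker Ridge Regression\\ by Polynomial Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core tensor update of a Tucker decomposition is a ridge regression problem
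whose design matrix is a Kronecker product of $N$ factors. Sampling algorithms
solve it to relative error $\eps$ without reading the whole data tensor, but
they all pay at least the size $R$ of the core, which is exponential in $N$.
We give an algorithm whose cost scales with the part of the solution that is
requested. For a set $T$ of modes, it returns any slice of the optimal core
after the factors outside $T$ have been multiplied in. This ranges from the
whole core to one entry of the fitted tensor. Suppose that all ranks equal $r$,
and that the factors outside $T$ are semi-orthogonal or there is no
regularization. For fixed $N$ and $\eps$, a slice is computed from
$O(r^{|T|+k})$ data entries, where $k$ is the least degree of a polynomial with
$p(0)=1$ and $|p(j)|<\sqrt\eps$ for $j=1,\dots,N-|T|$. We prove that this is
optimal up to a constant factor, except possibly at finitely many values of
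$\eps$. For large $N$, a fitted entry costs
$r^{\Theta(\sqrt{N\log(1/\eps)})}=R^{o(1)}$. For arbitrary factors with
regularization, we determine the exponent up to logarithmic factors.
\end{abstract}

\section{Introduction}

A Tucker decomposition describes a tensor
$\mathcal X\in\R^{I_1\times\dots\times I_N}$ by factor matrices
$A^{(n)}\in\R^{I_n\times R_n}$ and a core tensor with $R=R_1\cdots R_N$ entries.
The usual way to fit one is alternating least squares (ALS), and the most
expensive step of ALS finds the best core for the current factors. This step is
a ridge regression problem with design matrix
$K=A^{(1)}\otimes\dots\otimes A^{(N)}$. \citet[Theorem~4.2]{fgf21} use leverage
score sampling to find a $(1+\eps)$-approximate core, with probability
$1-\delta$, in time
\begin{equation}\label{eq:source}
 O\Big(R^\omega\max\{\log(R/\delta),1/(\delta\eps)\}+\sum_n I_nR_n^2\Big),
\end{equation}
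where $\omega$ is the matrix multiplication exponent. \citet{ffg22} later
reduced the leading term to $\tilde O(R^{1.626}/\eps)$ for balanced shapes.

No algorithm that writes down the core can go below $R$. However, the core is
often used only after most factors have been multiplied into it. A prediction of
the model is one entry of the fitted tensor, and a row of the design matrix in
the update of $A^{(n)}$ consists of $R_n$ numbers. We show that such quantities
can be computed, with the accuracy that a $(1+\eps)$-approximate core would
give, from far fewer than $R$ entries of $\mathcal X$.

The idea is as follows. A tensor lies in the column space of $K$ exactly when,
for every $n$, its mode-$n$ fibers lie in the column space of $A^{(n)}$. The
projection onto this space is thus the conjunction of $N$ commuting tests. A
conjunction is approximated by a polynomial of low degree $k$, and each monomial
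of that polynomial involves only $k$ modes. Row sampling then reduces the cost
of a mode to a constant times its rank. We prove that no algorithm does better.

\subsection{Our Contributions}

Let $r=\max\{2,R_1,\dots,R_N\}$, and let $R_T=\prod_{n\in T}R_n$ be the size of
a slice.

\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main}) is an output-sensitive core
tensor update. For fixed $\eps$ and $\delta$, it computes any slice in time
\[
 R_T\cdot N^{O(1)}\exp\big(O(\sqrt{\log R\,\log r})\big),
\]
after preprocessing only the factors. It applies when the regularization
strength $\lambda$ is zero or the factors outside $T$ are semi-orthogonal.

\item The case $T=[N]$ is the problem in \eqref{eq:source}, and needs no
assumption on the factors or on $\lambda$. There we replace the leading term by
$N^{O(1)}R^{o(1)}(Rr/\eps+r^4)\log(2/\delta)$ (Corollary~\ref{cor:merge}). For
fixed $N$, we read $O(R\log(2/\delta)/\eps)$ entries.

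\item We prove a matching lower bound for slices (Theorem~\ref{thm:lower}). It
holds for adaptive, nonlinear algorithms, even if they inspect $o(R)$ entries in
advance. Thus the exponent of $r$ is an integer that jumps at explicit values of
$\eps$. For example, at $\eps=0.1$ a fitted entry of a fourth-order tensor
takes $\Theta(r^2)$ reads, while the core has $r^4$ entries.

\item For arbitrary factors, $\lambda>0$, and small constant $\eps$, we show
that a fitted entry costs $r^{\tilde\Theta(\sqrt{Nt})}$ in the worst case,
where $t\approx\log(2+\norm K^2/\lambda)$ is at most $N$
(Theorems~\ref{thm:ridge} and~\ref{thm:ridgelower}).
\end{enumerate}

\subsection{Related Works}

\paragraph{Kronecker Regression.}
\citet{djssw19} introduced leverage score sampling for this problem. The fastest
published algorithm we know with linear dependence on $1/\eps$ is that of
\citet[Theorem~1.1]{ffg22}, which \citet{gfkj25} also use for tensor completion.
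Its bound is the cost of multiplying matrices with at least $R^{3/2}/\eps$
entries, so faster matrix multiplication cannot bring it below that value. If
$r\le R^{1/3}$, our bound for the whole core is $R^{4/3+o(1)}/\eps$, apart from
factors polynomial in $N$. Sampling each factor separately gives a sketch of
size roughly $R\eps^{-N}$; see the discussion in \citet{ffg22}. Both of these
earlier approaches preprocess sparse factors faster than we do, since we keep
the term $\sum_nI_nR_n^2$ of \eqref{eq:source}. Both read $\Omega(R)$ entries
before making any prediction.

\paragraph{Row Sampling.}
\citet{cp19} solve regression in dimension $d$ with $O(d/\eps)$ responses, using
a randomized form of the barrier method of \citet{bss12}. We use the variant of
\citet{cd23}. Unbiased estimators based on volume sampling are studied by
\citet{dwh22}. We obtain unbiasedness from a control variate instead.

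\paragraph{Local Algorithms and Approximate Degree.}
Our access model follows the local computation algorithms of \citet{rtvx11}.
Similar models have been considered for linear systems \citep{akp19}, Lipschitz
regression \citep{bbg20}, and eigenvectors \citep{mw26}. Low-degree
approximations of conjunctions go back to \citet{ln90} and \citet{ns94}.
Approximating a projection by a polynomial in a sum of local terms is standard
in Hamiltonian complexity \citep{aklv13}. Closest in spirit is the work of
\citet{ms23}, who show that estimating an entry of $f(A)$ for a sparse matrix
$A$ takes a number of queries to $A$ that is exponential in the approximate
degree of $f$. In our problem the matrix is dense and known, the response is
queried, and the error is relative to the optimal loss. Our lower bound combines
dual polynomials \citep{spalek08}, Gaussian priors \citep{tww88}, and the
Hadamard correlations behind Forrelation \citep{aa18}.

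\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and Terminology.}
We write $\norm\cdot$ for the Euclidean and spectral norms, and we always take
$\eps,\delta\in(0,1)$. A matrix is \emph{semi-orthogonal} if its columns are
orthonormal. Running times count exact operations on real numbers, including
roots. We charge $O(Id^2)$ for the SVD of an $I\times d$ matrix and $O(N)$ for
reading an entry of $\mathcal X$.

\paragraph{Tensor Products.}
Let $A^{(n)}=U_n\Sigma_nV_n^\top$ be a compact SVD. We assume that each factor
has full column rank. Otherwise, replace it by $U_n\Sigma_n$ and, if mode $n$
is kept in the output, multiply by $V_n$ at the end. Set $P_n=U_nU_n^\top$ and
$Q_n=I-P_n$. When a matrix associated with some modes is applied to a tensor, it
acts as the identity on the other modes. For $T\subseteq[N]$, let
$\Tc=[N]\setminus T$ and order the modes of $T$ first. Let
$K_T,U_T,\Sigma_T,V_T,P_T$ be the Kronecker products of
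$A^{(n)},U_n,\Sigma_n,V_n,P_n$ over $n\in T$. Empty products equal $1$.

\paragraph{Core Tensor Update.}
Let $b=\mathrm{vec}(\mathcal X)$ and $\lambda\ge0$. The optimal core $x_\opt$
minimizes $\mathcal L(x)=\norm{Kx-b}^2+\lambda\norm x^2$. With
$\OPT=\mathcal L(x_\opt)$, the normal equations give
\begin{equation}\label{eq:excess}
 \mathcal L(x)-\OPT=\norm{K(x-x_\opt)}^2+\lambda\norm{x-x_\opt}^2 .
\end{equation}
The fitted tensor is $Kx_\opt=Fb$, where $F=K(K^\top K+\lambda I)^{-1}K^\top$.
Writing $b^\perp=b-P_{[N]}b$, we have
$\OPT=b^\top(I-F)b\ge\norm{b^\perp}^2$.

\paragraph{Slices of the Solution.}
Multiplying the factors outside $T$ into the optimal core gives
$z_T=(I\otimes K_{\Tc})x_\opt$. Each index $i\in\prod_{n\notin T}[I_n]$ selects
a \emph{slice} of $z_T$ with $R_T$ entries.

\begin{definition}\label{def:oracle}
An \emph{$(\eps,\delta)$-oracle for $T$} consists of a randomized preprocessing
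step and a deterministic query procedure that keeps no state between queries.
Given $i$, it returns slice $i$ of a vector $\hat z$. For every $\mathcal X$,
with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
 \norm{(K_T\otimes I)(\hat z-z_T)}^2+\lambda\norm{\hat z-z_T}^2\le\eps\,\OPT .
\end{equation}
\end{definition}

For $T=[N]$ there is one slice, and by \eqref{eq:excess} the definition says
exactly that it is a $(1+\eps)$-approximate core. For $T=\emptyset$ the slices
are the entries of the fitted tensor. The error in \eqref{eq:oracle} is summed
over all slices, and $\hat z$ need not itself have the form
$(I\otimes K_{\Tc})x$. Still, if $\lambda=0$ or $K_{\Tc}$ is semi-orthogonal,
then \eqref{eq:excess} and \eqref{eq:oracle} imply that
$(I\otimes K_{\Tc}^+)\hat z$ is a $(1+\eps)$-approximate core.

\paragraph{Approximate Degree.}
For $0\le k\le m$, define
\begin{equation}\label{eq:eta}
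 \eta_k(m)=\min\Big\{\max_{j\in[m]}|p(j)| \;:\; p\in\R[x],\ \deg p\le k,\ p(0)=1\Big\}.
\end{equation}
Then $\eta_k(m)\le1$ and $\eta_m(m)=0$, where we set $\eta_0(0)=0$. A linear
program finds an optimal $p$ in time polynomial in $m$. For a function on
$\{0,1\}^m$, let $\deg_\xi$ be the least degree of a real polynomial that is
within $\xi$ of it at every point.

\begin{fact}\label{fact:degree}
(a) \citep{bcwz99,dewolf08} For $2^{-m}\le\xi\le1/3$, the OR of $m$ bits has
$\deg_\xi=\Theta(\sqrt{m\log(1/\xi)})$.
(b) \citep{paturi92} For $1\le\tau\le m/2$, the indicator of Hamming weight at
most $\tau$ has $\deg_{1/3}=\Theta(\sqrt{m\tau})$.
\end{fact}

Averaging a polynomial over permutations of the bits gives a polynomial in the
Hamming weight of no larger degree. Hence, after normalizing at $0$, part (a)
shows that for every $0<\xi\le1/2$ there is a $k\le m$ with
\begin{equation}\label{eq:degree}
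 \eta_k(m)\le\xi\qquad\text{and}\qquad k=O\big(\sqrt{m\log(1/\xi)}\big).
\end{equation}
This order is necessary when $2^{-m}\le\xi\le1/3$.

\section{Sparse Unbiased Regression by Row Sampling}\label{sec:single}

We begin with one factor. Let $U\in\R^{I\times d}$ be semi-orthogonal, with rows
$u_i^\top$ and leverage score distribution $\norm{u_i}^2/d$. An alias table,
built in time $O(Id)$, gives samples from this distribution in constant time.
Our goal is a substitute for $U^\top$ that reads only $O(d)$ coordinates. The
first step is a case of Algorithm~4.1 of \citet{cd23}. Both lemmas of this
section are proved in Appendix~\ref{app:single}.

\begin{lemma}[\citealp{cd23}]\label{lem:base}
In expected time $O(d^4)$ one can draw a matrix $B\in\R^{d\times I}$ with at
most $4d$ nonzero columns such that $BU=I$ and $\E\norm{Bv}^2\le4\norm v^2$ for
every $v$.
\end{lemma}

We call $B$ a \emph{base}. It may be biased, and our polynomials have large
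coefficients that would amplify any bias. We therefore draw $i_1,\dots,i_d$
independently by leverage scores and use them to estimate the error of the base:
\begin{equation}\label{eq:L}
 L=B+\sum_{j=1}^d\frac{u_{i_j}e_{i_j}^\top}{\norm{u_{i_j}}^2}\,(I-UB).
\end{equation}

\begin{lemma}\label{lem:L}
The matrix $L$ has at most $5d$ nonzero columns, and products with $L$ and
$L^\top$ take time $O(d^2)$. It satisfies $LU=I$ and $\E[L\mid B]=U^\top$. For
every $v$ and every diagonal $\Lambda$ with entries in $[0,1]$,
\[
 \E\norm{Lv}^2\le6\norm v^2\qquad\text{and}\qquad
 \E\norm{(I-U\Lambda L)v}^2\le6\norm v^2 .
\]
\end{lemma}

The identity $LU=I$ holds for every outcome of the sampling. This is why our
errors scale with $\OPT$ and not with $\norm b^2$.

\section{Output-Sensitive Kronecker Ridge Regression}\label{sec:main}

We now combine the estimators for the separate modes. The proofs for this section
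are in Appendix~\ref{app:main}.

\subsection{Approximate Core Tensor Slices}

Fix $T$ and let $m=|\Tc|$. The matrix $H=\sum_{n\notin T}Q_n$ is a sum of
commuting orthogonal projections. Its eigenvalues lie in $\{0,\dots,m\}$, and
$P_{\Tc}$ projects onto its kernel. So if $p$ is optimal in \eqref{eq:eta}, then
$p(H)$ agrees with $P_{\Tc}$ on the kernel and is within $\eta_k(m)$ of it
elsewhere. The next lemma writes $p(H)$ in a form that can be sampled.

\begin{lemma}\label{lem:expand}
Let $p$ be optimal in \eqref{eq:eta}, and write
$p(x)=\sum_{j=0}^kc_j\binom xj/\binom mj$. Then $c_0=1$ and
$\sum_j|c_j|\le3\cdot6^k$. If $(n_1,\dots,n_k)$ is a uniformly random sequence
of distinct elements of $\Tc$, then
$p(H)=\E\sum_{j=0}^kc_jQ_{n_1}\cdots Q_{n_j}$.
\end{lemma}

Replacing each $U_n^\top$ by a matrix $L_n$ of the form \eqref{eq:L} gives the
following estimator of $U_T^\top\otimes p(H)$:
\begin{equation}\label{eq:M}
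 M=\Big(\bigotimes_{n\in T}L_n\Big)\otimes
   \sum_{j=0}^kc_j\prod_{l=1}^j\big(I-U_{n_l}L_{n_l}\big).
\end{equation}
A slice of $Mb$ depends only on a small grid of entries of $\mathcal X$. Our
algorithm takes a median of means of such slices.

\begin{algorithm}[H]
\caption{Output-sensitive core tensor update.}\label{alg:main}
\begin{algorithmic}[1]
\Function{Preprocess}{$A^{(1)},\dots,A^{(N)},\lambda,T,k,\eps,\delta$}
 \State Compute the SVDs, the alias tables, and $c_0,\dots,c_k$
 \State Set $\gamma\gets\sqrt\eps-\eta_k(m)$ and
        $s\gets\lceil288\cdot6^{|T|+3k}/\gamma^2\rceil$
 \State Let $h$ be the least odd integer with $h\ge32\ln(1/\delta)$
 \For{$a=1$ to $h$}
  \State Draw independent bases $B_1,\dots,B_N$ for $U_1,\dots,U_N$
  \State Given these bases, draw independent copies $M_{a,1},\dots,M_{a,s}$ of
         \eqref{eq:M}, stored implicitly
 \EndFor
\EndFunction
\Function{Query}{$i$}
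 \State For each $a\in[h]$, compute slice $i$ of
        $y_a=\frac1s(M_{a,1}+\dots+M_{a,s})b$
 \State Let $\hat y_i\in\R^{R_T}$ be the entrywise median of these $h$ slices
 \State \textbf{return} $V_T\Sigma_T(\Sigma_T^2+\lambda I)^{-1}\hat y_i$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $T\subseteq[N]$ and $m=N-|T|$. Assume that $\lambda=0$ or that $A^{(n)}$ is
semi-orthogonal for every $n\notin T$. Let $0\le k\le m$ satisfy
$\gamma=\sqrt\eps-\eta_k(m)>0$. Then Algorithm~\ref{alg:main} is an
$(\eps,\delta)$-oracle for $T$. Each query nonadaptively reads at most
\[
 q=C^{|T|+k+1}\,R_T\,r^k\,\gamma^{-2}\log(2/\delta)
\]
entries of $\mathcal X$, where $C$ is an absolute constant. The query time is
$O(Nq)$ if $k\ge2$ and $O(Nrq)$ otherwise. Preprocessing reads no entry of
$\mathcal X$, and its expected time is
$O(\sum_n(I_nR_n^2+R_n^4\log(2/\delta)))+N^{O(1)}$ plus the bound for one query.
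\end{theorem}

For $T=[N]$ the assumption is vacuous, and we have $k=0$ and
$\gamma=\sqrt\eps$. When $N$ is large, we control the factor $C^{|T|}$ by
merging modes of small rank.

\begin{corollary}\label{cor:merge}
Let $R\ge2$. After $O(\sum_nI_nR_n^2)$ time spent on the factors, the following
hold.
\begin{enumerate}
\item[(a)] For arbitrary factors and $\lambda\ge0$, a $(1+\eps)$-approximate
core can be computed with probability at least $1-\delta$ in expected time
\[
 N^{O(1)}\,2^{O(\sqrt{\log R})}\,\big(Rr/\eps+r^4\big)\log(2/\delta).
\]
\item[(b)] If $\lambda=0$ or the factors outside $T$ are semi-orthogonal, there
is an $(\eps,\delta)$-oracle for $T$ whose query time and remaining expected
preprocessing time are at most
\[
 R_T\cdot N^{O(1)}\exp\Big(O\big(\sqrt{\log R\,\log r\,\log(2/\eps)}\big)\Big)\,
 \eps^{-1}\log(2/\delta).
\]
\end{enumerate}
\end{corollary}

\subsection{Arbitrary Factors with Regularization}

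For general factors and $\lambda>0$, the matrix $F$ is not a multiple of a
projection. It applies a soft threshold to products of singular values, and the
degree we need depends on how far this threshold lies below the top of the
spectrum. We treat $T=\emptyset$ and require the estimate $\hat b$ of the fitted
tensor to satisfy
\begin{equation}\label{eq:fitted}
 \norm{\hat b-Kx_\opt}^2\le\eps\,\OPT
 \qquad\text{with probability at least }1-\delta .
\end{equation}

\begin{theorem}\label{thm:ridge}
Let $\lambda>0$, $t=\max\{2,\lceil\ln(1+\norm K^2/\lambda)\rceil\}$, and
$\ell=t\ln t\ln(t/\eps)$. If $\ell\le N$, there is an oracle satisfying
\eqref{eq:fitted} with query time $r^{O(\sqrt{N\ell})}\log(2/\delta)$. Its
preprocessing reads no entry of $\mathcal X$ and takes this much expected time
plus $O(\sum_nI_nR_n^2)$.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

We next show that the degree of the polynomial is the true exponent of the
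problem. The bounds count only reads of $\mathcal X$, which may be adaptive.
They are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $r\ge2$ be a power of two, $T\subseteq[N]$, and $1\le k\le m=N-|T|$. Let
$\lambda=0$ and $\delta<1/6$, and suppose that
\[
 \gamma=\eta_{k-1}(m)-\sqrt{\eps/(1-\sqrt{6\delta})}>0 .
\]
There are semi-orthogonal factors with $R_1=\dots=R_N=r$ such that every
$(\eps,\delta)$-oracle for $T$ that reads at most $q_0$ entries in preprocessing
and at most $q$ entries per query satisfies
\[
 \frac{q_0}{R}+\frac{q}{R_T\,r^k}\ge\frac{\delta\gamma^3}{144}.
\]
\end{theorem}

Fix $N$, $T$, and $\eps$ with $\eta_k(m)^2<\eps<\eta_{k-1}(m)^2$, and fix a
sufficiently small $\delta$. Among oracles that read $o(R)$ entries in advance,
Theorems~\ref{thm:main} and~\ref{thm:lower} show that the optimal number of
reads per slice is $\Theta(r^{|T|+k})$. Table~\ref{tab:steps} lists the first
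cases. If instead $\eps$ and $\delta$ are small constants and $N\to\infty$, then
Corollary~\ref{cor:merge}, Theorem~\ref{thm:lower}, and Fact~\ref{fact:degree}
give a cost of $r^{\Theta(\sqrt{N\log(1/\eps)})}$ per fitted entry.

\begin{table}[H]
\centering
\caption{Ranges of $\eps$ in which a slice takes $\Theta(R_Tr^k)$ reads.}
\label{tab:steps}
\begin{tabular}{ccccc}
\toprule
$N-|T|$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\midrule
2 & $(1/9,1)$ & $(0,1/9)$ & & \\
3 & $(1/4,1)$ & $(1/49,1/4)$ & $(0,1/49)$ & \\
4 & $(9/25,1)$ & $(1/25,9/25)$ & $(1/225,1/25)$ & $(0,1/225)$\\
\bottomrule
\end{tabular}
\end{table}

The same method shows that the dependence on $\lambda$ in
Theorem~\ref{thm:ridge} is necessary.

\begin{theorem}\label{thm:ridgelower}
There is a constant $c>0$ with the following property. Let $r\ge4$ be a power of
two, let $1\le\tau\le N/2$ be an integer, and let $\lambda=10^{-2\tau-1}$. There
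are factors of rank $r$ with $\norm K=1$ such that every oracle that satisfies
\eqref{eq:fitted} with $\eps=1/200$ and $\delta=1/24$, and reads no entries in
advance, reads at least $c\,r^{c\sqrt{N\tau}}$ entries on some query.
\end{theorem}

Here $t=\Theta(\tau)$, so the exponent in Theorem~\ref{thm:ridge} is tight up to
a factor $O(\log t)$. Taking $\tau=\lfloor N/2\rfloor$ gives $R^{\Omega(1)}$
reads. Hence the assumption in Theorem~\ref{thm:main} cannot simply be dropped.

\section{Conclusion}

The size of the core limits only those algorithms that must write the core down.
Slices of the solution can be obtained at a cost governed by their own size and
by the approximate degree of a conjunction, and this cost is optimal. Our
results are asymptotic: the constants are large, and we make no claim about
practical speed. We leave open the exponent at the values $\eps=\eta_k(m)^2$,
the logarithmic gap for arbitrary factors, and whether slice access can speed up
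a complete ALS iteration.

\appendix

\section{Missing Analysis from Section~\ref{sec:single}}\label{app:single}

We include the barrier argument of \citet{bss12} and \citet{cd23} in order to
fix the constants and the running time.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Start with $G=0$ and $\beta=-d$. We maintain the invariant that
$Y=(G-\beta I)^{-1}$ is positive definite with trace $1$. In each step, set
\[
 Z=\big(G-(\beta+\tfrac12)I\big)^{-1},\qquad \Delta=\tr Z-1,\qquad
 W=Z^2/\Delta-Z,\qquad w_i=u_i^\top Wu_i .
\]
The matrices $Y$ and $Z$ commute. Since $Y^{-1}\succeq I$, we have
$Y\preceq Z\preceq2Y$. Also $Z-Y=YZ/2$, so
$\Delta=\tr(YZ)/2\ge\tr(Z^2)/4>0$. This gives $W\preceq4I$. By Cauchy--Schwarz,
$\tr(YZ^2)\ge\tr(YZ)^2=4\Delta^2$. Therefore
\[
 \tr(Z^2)=\tr(YZ)+\tfrac12\tr(YZ^2)\ge2\Delta+2\Delta^2,
 \qquad\text{so}\qquad \sum_iw_i=\tr W\ge1 .
\]
Choose $i$ with probability proportional to $w_i^+=\max\{w_i,0\}$, add
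$u_iu_i^\top/w_i$ to $G$, and increase $\beta$ by $1/2$. The new $Y$ is positive
definite. By the Sherman--Morrison formula, its trace is
\[
 \tr Z-\frac{u_i^\top Z^2u_i}{w_i+u_i^\top Zu_i}=\tr Z-\Delta=1 .
\]

After $4d$ steps we have $G\succeq dI$. Let $S$ have one row
$e_i^\top/\sqrt{w_i}$ for each step, so that $G=(SU)^\top SU$, and let
$B=(SU)^+S$. Then $BU=I$ and $\norm{Bv}^2\le\norm{Sv}^2/d$. Given the past, a
step contributes at most $\norm v^2/\sum_iw_i^+\le\norm v^2$ to $\norm{Sv}^2$ in
expectation. Hence $\E\norm{Bv}^2\le4\norm v^2$.

To implement a step, compute $W$ in time $O(d^3)$. Then propose $i$ by leverage
scores and accept it with probability $w_i^+/(4\norm{u_i}^2)\le1$. A trial costs
$O(d^2)$ and succeeds with probability at least $1/(4d)$. The total expected
time is therefore $O(d^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
The sparsity and the cost of products follow from \eqref{eq:L}, since only the
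sampled rows of $U$ are needed. From $(I-UB)U=0$ we get $LU=I$. Each matrix
$u_{i_j}e_{i_j}^\top/\norm{u_{i_j}}^2$ has mean $U^\top/d$, so
$\E[L\mid B]=B+U^\top(I-UB)=U^\top$.

Let $Q=I-UU^\top$ and $\rho=(I-UB)v=Qv-UBQv$. Given $B$, the $d$ terms in
\eqref{eq:L} are independent, so
\[
 \E\big[\norm{(L-U^\top)v}^2\mid B\big]
 \le d\sum_{i:u_i\ne0}\frac{\norm{u_i}^2}{d}\cdot\frac{\rho_i^2}{\norm{u_i}^2}
 \le\norm\rho^2=\norm{Qv}^2+\norm{BQv}^2 .
\]
Lemma~\ref{lem:base} now gives $\E\norm{(L-U^\top)v}^2\le5\norm v^2$. Thus each
of $Lv$ and $(I-U\Lambda L)v$ has a mean of norm at most $\norm v$ and total
variance at most $5\norm v^2$.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:main}}\label{app:main}

\subsection{Polynomial Coefficients and Medians}

We use two standard estimates. Let $\Ch_j$ be the Chebyshev polynomial of
degree~$j$.

\begin{lemma}\label{lem:coef}
If a real polynomial of degree at most $k$ is bounded by $1$ in absolute value
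on $[0,1]$, then the absolute values of its coefficients sum to at most
$3\cdot6^k$.
\end{lemma}

\begin{proof}
Write it as $\sum_{j\le k}a_j\Ch_j(2z-1)$. Orthogonality gives $|a_j|\le2$. The
roots of $\Ch_j(2z-1)$ are positive, so its coefficients alternate in sign.
Their absolute values sum to $|\Ch_j(-3)|\le6^j$. Finally,
$2\sum_{j\le k}6^j\le3\cdot6^k$.
\end{proof}

\begin{lemma}\label{lem:median}
Let $h\ge32\ln(1/\delta)$ be odd. Let $y_1,\dots,y_h$ be independent random
vectors with $\E\norm{y_a-\bar y}^2\le\Delta^2/32$ for a fixed $\bar y$. With
probability at least $1-\delta$, their entrywise median $\hat y$ satisfies
$\norm{\hat y-\bar y}\le\Delta$.
\end{lemma}

\begin{proof}
Call $a$ good if $\norm{y_a-\bar y}^2\le\Delta^2/4$. By Markov's inequality this
has probability at least $7/8$. By Hoeffding's inequality, at least $3h/4$
indices are good with probability at least $1-e^{-h/32}$. In each coordinate, at
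least $h/2$ of the vectors are as far from $\bar y$ as the median is, and then
at least $h/4$ of these are good. Summing over coordinates gives
$\frac h4\norm{\hat y-\bar y}^2\le\sum_{a\text{ good}}\norm{y_a-\bar y}^2
\le h\Delta^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
Clearly $c_0=p(0)=1$. For $n\in\Tc$, let $\xi_n$ be independent Bernoulli
variables with means $x_n\in[0,1]$. Since $\binom{\sum_n\xi_n}{j}$ is the $j$-th
elementary symmetric polynomial in the $\xi_n$, we have
\begin{equation}\label{eq:multi}
 \E_\xi\,p\Big(\sum_n\xi_n\Big)
 =\E_{n_1,\dots,n_k}\sum_{j=0}^kc_j\,x_{n_1}\cdots x_{n_j}.
\end{equation}
Setting every $x_n=z$ shows that $|\sum_jc_jz^j|\le1$ on $[0,1]$, so
Lemma~\ref{lem:coef} bounds the coefficients. Taking the $x_n\in\{0,1\}$ to be
the eigenvalues of the $Q_n$ on a common eigenvector gives the formula for
$p(H)$.
\end{proof}

\subsection{Analysis of the Slice Oracle}

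\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=V_T\Sigma_T(\Sigma_T^2+\lambda I)^{-1}$ and
$y=(U_T^\top\otimes P_{\Tc})b$. Under either assumption, the mixed-product rule
gives $x_\opt=(DU_T^\top\otimes K_{\Tc}^+)b$. Hence $z_T=(D\otimes I)y$. The
algorithm returns slices of $\hat z=(D\otimes I)\hat y$, where $\hat y$ is the
entrywise median of $y_1,\dots,y_h$. Since
\[
 D^\top(K_T^\top K_T+\lambda I)D=\Sigma_T^2(\Sigma_T^2+\lambda I)^{-1}\preceq I,
\]
the left side of \eqref{eq:oracle} is at most $\norm{\hat y-y}^2$. It suffices
to prove $\norm{\hat y-y}\le\sqrt\eps\norm{b^\perp}$.

\textbf{Bias.}
Let $\bar M=U_T^\top\otimes p(H)$ and $\bar y=\bar Mb$. The matrix
$p(H)-P_{\Tc}$ has norm at most $\eta_k(m)$ and annihilates $P_{[N]}b$.
Therefore $\norm{\bar y-y}\le\eta_k(m)\norm{b^\perp}$.

\textbf{Variance.}
Each term of \eqref{eq:M} involves distinct modes, whose matrices $L_n$ are
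independent. Lemmas~\ref{lem:L} and~\ref{lem:expand} thus give
$\E[M\mid B_1,\dots,B_N]=\bar M$. For every outcome we have
$L_nP_n=U_n^\top$ and $(I-U_nL_n)P_n=0$. Together with $c_0=1$, this shows that
$MP_{[N]}=\bar MP_{[N]}$, so $(M-\bar M)b=(M-\bar M)b^\perp$.

Fix $n_1,\dots,n_k$ and write $M=\sum_jc_jM^{(j)}$. The matrix $M^{(j)}$ is a
Kronecker product of identities and $|T|+j$ independent matrices $X$. Each
satisfies $\E X^\top X\preceq6I$ by Lemma~\ref{lem:L}, where the expectation
includes the base. Hence $\E (M^{(j)})^\top M^{(j)}\preceq6^{|T|+j}I$. By
Minkowski's inequality,
\[
 \E\norm{(M-\bar M)b}^2\le\E\norm{Mb^\perp}^2
 \le\Big(\sum_j|c_j|\Big)^2 6^{|T|+k}\norm{b^\perp}^2
 \le9\cdot6^{|T|+3k}\norm{b^\perp}^2 .
\]
Given their bases, the $s$ copies in a group are independent with mean $\bar M$.
Their errors are therefore uncorrelated, and
$\E\norm{y_a-\bar y}^2\le\gamma^2\norm{b^\perp}^2/32$. Different groups are
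independent. By Lemma~\ref{lem:median},
$\norm{\hat y-\bar y}\le\gamma\norm{b^\perp}$ with probability at least
$1-\delta$. Adding the bias proves \eqref{eq:oracle}.

\textbf{Cost.}
Consider one copy of $M$ and a query $i$. Row $i_n$ of $I-U_nL_n$ is supported
on $i_n$ and the sampled columns of $L_n$. These are at most $6R_n$ positions,
and the row is computed in time $O(R_n^2)$. All terms of \eqref{eq:M} thus read
from one grid of at most $5^{|T|}R_T(6r)^k$ entries, which does not depend on
$b$. We first contract the modes outside $T$ and add the $k+1$ terms. We then
apply $L_n$ for each $n\in T$, to at most $5^{|T|}R_T/R_n$ fibers at a cost of
$O(R_n^2)$ each. The time per copy is
\begin{equation}\label{eq:cost}
 2^{O(|T|+k+1)}\Big(NR_Tr^k+kr^2+R_T\max_{n\in T}R_n\Big),
\end{equation}
where $r$ only needs to bound the ranks outside $T$. There are $hs$ copies. The
medians and the product with $D$ cost $O(hR_T+R_T\sum_{n\in T}R_n)$. This proves
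the bounds for a query. Preprocessing consists of the SVDs and alias tables, one
linear program, $h$ bases per mode, and $O(Nr)$ operations per copy.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:merge}]
A group of modes can be treated as one mode whose factor is their Kronecker
product. We never form this factor. Its SVD is the product of the SVDs, and its
leverage score distribution is the product distribution
\citep[Lemma~4.1]{fgf21}. If it has rank $d$, then a sample costs $O(N)$ and a
row of its left singular matrix costs $O(Nd)$. Section~\ref{sec:single} needs
nothing else, so merging increases our time bounds by at most a factor
$N^{O(1)}$. It also preserves semi-orthogonality.

Given a set of modes and a threshold $\rho\ge r$, keep merging two groups as
long as the product of their ranks is at most $\rho$. At the end, every group
has rank at most $\rho$ and any two groups have product greater than $\rho$. So
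at most $1+2\log R/\log\rho$ groups remain.

Merge the modes of $T$ with $\rho=\max\{r,2^{\sqrt{\log_2R}}\}$. This leaves
$O(\sqrt{\log R})$ groups of rank at most $r2^{\sqrt{\log_2R}}$. For $T=[N]$,
Theorem~\ref{thm:main} with $k=0$ and \eqref{eq:excess} give part (a).

For part (b), also merge the modes of $\Tc$ with threshold $r$. This leaves
$m'=O(\log R/\log r)$ groups. By \eqref{eq:degree} we can choose
$k=O(\sqrt{m'\log(2/\eps)})$ with $\eta_k(m')\le\sqrt\eps/2$, so that
$\gamma^{-2}\le4/\eps$. Each of $2^{O(k)}r^k$, $2^{O(\sqrt{\log R})}$, and
$\rho^4$ is at most $\exp(O(\sqrt{\log R\log r\log(2/\eps)}))$. The claim
follows from \eqref{eq:cost} and Lemma~\ref{lem:base}.
\end{proof}

\subsection{Generalizing to Arbitrary Factors}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Divide $\lambda$ by $\norm K^2$ and scale each factor to have norm $1$. This
changes neither $F$ nor $\OPT$. Let $X_n=U_n\Sigma_n^{2/t}U_n^\top$ and
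$X=\bigotimes_nX_n$, so that $X^t=KK^\top$. Then
\[
 F=I-g(X),\qquad g(z)=\frac{1}{1+z^t/\lambda},\qquad
 \OPT=b^\top g(X)b\ge e^{-t}\norm b^2 .
\]

\textbf{Approximating $g$.}
Write $g(z)=\prod_{j=1}^t(1-z/\zeta_j)^{-1}$, where the $\zeta_j$ are the roots
of $z^t=-\lambda$. They have modulus $\lambda^{1/t}\ge1/e$. The angles
$\phi_j=|\arg\zeta_j|\in(0,\pi]$ are odd multiples of $\pi/t$, and each value
occurs at most twice. The distance from $2\zeta_j-1$ to $[-1,1]$ is
$\Omega(\phi_j)$.

A point at distance $\Delta$ from $[-1,1]$ has the form $(w+w^{-1})/2$ with
$|w|\ge1$. It lies within $|w|-1$ of $\cos(\arg w)$, so $|w|\ge1+\Delta$. The
value $(w^d+w^{-d})/2$ of $\Ch_d$ at this point therefore has modulus at least
$((1+\Delta)^d-1)/2$. Hence we can choose $d_j=O(\phi_j^{-1}\log(t/\eps))$,
equal for conjugate roots, with $|\Ch_{d_j}(2\zeta_j-1)|\ge8t/\sqrt\eps$. Define
\[
 G(z)=g(z)\prod_{j=1}^t
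 \Big(1-\frac{\Ch_{d_j}(2z-1)}{\Ch_{d_j}(2\zeta_j-1)}\Big).
\]
Every pole cancels, so $G(z)=\sum_{a=0}^dg_az^a$ is a real polynomial with
$d\le\sum_jd_j=O(\ell)$. On $[0,1]$ we have
$|G-g|\le(e^{\sqrt\eps/8}-1)g\le\sqrt\eps\,g/4$. Since $g^2\le g$ there,
\begin{equation}\label{eq:G}
 \norm{(G(X)-g(X))b}\le\tfrac14\sqrt{\eps\,\OPT}.
\end{equation}
Moreover $|G|\le2$ on $[0,1]$, so Lemma~\ref{lem:coef} gives
$\sum_a|g_a|\le W:=6^{d+1}$.

\textbf{Reducing the number of modes.}
By \eqref{eq:degree}, choose $k=O(\sqrt{N\ell})$ with
$\eta_k(N)\le\sqrt\eps\,e^{-t/2}/(4W)$. Take $p$ and $c_j$ as in
Lemma~\ref{lem:expand} with $T=\emptyset$. The left side of \eqref{eq:multi} is
within $\eta_k(N)$ of $\Pr(\sum_n\xi_n=0)=\prod_n(1-x_n)$. Applying this to the
joint eigenvalues of the matrices $I-X_n^a$ gives, for each $a\ge1$,
\begin{equation}\label{eq:power}
 \Big\lVert X^a-\E\sum_{j=0}^kc_j\prod_{l=1}^j(I-X_{n_l}^a)\Big\rVert\le\eta_k(N).
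\end{equation}

\textbf{Sampling.}
In Algorithm~\ref{alg:main}, omit the final multiplication and replace
\eqref{eq:M} by
\[
 M=(1-g_0)I-\sum_{a=1}^dg_a\sum_{j=0}^kc_j
 \prod_{l=1}^j\big(I-U_{n_l}\Sigma_{n_l}^{2a/t}L_{n_l}\big).
\]
The conditional mean $\bar M$ of $M$ given the bases does not depend on them. By
\eqref{eq:G} and \eqref{eq:power},
\[
 \norm{\bar Mb-Fb}\le\tfrac14\sqrt{\eps\,\OPT}+W\eta_k(N)\norm b
 \le\tfrac12\sqrt{\eps\,\OPT}.
\]
As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:L} and Minkowski's
inequality give
$\E\norm{(M-\bar M)b}^2\le9W^26^{3k}\norm b^2\le9W^26^{3k}e^t\,\OPT$. With
$s=2^{O(\ell+k)}$ copies per group, Lemma~\ref{lem:median} applies with
$\Delta=\frac12\sqrt{\eps\,\OPT}$. This proves \eqref{eq:fitted}. An entry of
$Mb$ takes time $O((d+1)N(k+1)(6r)^{k+2})$. Since $\ell\le\sqrt{N\ell}$ and
$r\ge2$, the stated time bounds follow.
\end{proof}

\section{Missing Analysis from Section~\ref{sec:lower}}\label{app:lower}

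\subsection{From Dual Polynomials to Query Bounds}

Let $d\ge2$ be a power of two, and let $W$ be an orthogonal $d\times d$ matrix
with entries $\pm d^{-1/2}$. Define
\[
 \Gamma=\begin{pmatrix}0&W^\top\\W&0\end{pmatrix}.
\]
This matrix is symmetric, has zero diagonal, and satisfies $\Gamma^2=I$. We
consider tensors of size $d$ in the modes of $T$ and size $2d$ in the $m$ other
modes. They have $2^md^N$ entries. For $J\subseteq\Tc$, let $\Gamma_J$ apply
$\Gamma$ in each mode of $J$. For $S\subseteq\Tc$, let
\[
 E_S=\prod_{n\in S}\frac{I-\Gamma_{\{n\}}}2
     \prod_{n\in\Tc\setminus S}\frac{I+\Gamma_{\{n\}}}2
 =2^{-m}\sum_{J\subseteq\Tc}(-1)^{|S\cap J|}\Gamma_J .
\]
These are mutually orthogonal projections that sum to $I$. All of their diagonal
entries equal $2^{-m}$.

\begin{lemma}\label{lem:dual}
Let $f:2^{\Tc}\to[0,1]$ satisfy $f(S)<1$ for $S\ne\emptyset$, and let
$F=\sum_Sf(S)E_S$. Suppose that an oracle reads at most $q_0$ entries in advance
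and at most $q$ entries per slice, and that for every $b$ its output satisfies
$\norm{\hat b-Fb}^2\le\eps\,b^\top(I-F)b$ with probability at least $1-\delta$,
where $\delta<1/6$. Put $\eps'=\eps/(1-\sqrt{6\delta})$. Suppose that $\gamma>0$
and $\psi:2^{\Tc}\to\R$ satisfy:
\begin{enumerate}
\item[(i)] $\hat\psi(J):=\sum_S\psi(S)(-1)^{|S\cap J|}=0$ whenever $|J|<k$;
\item[(ii)] $|\psi(\emptyset)|\le1$ and $\sum_{S:f(S)<1}|\psi(S)|\le1$;
\item[(iii)] $\sqrt{\eps'}+\gamma\le\sum_S\psi(S)f(S)\le1$.
\end{enumerate}
Then $\beta:=q_0/d^N+q/d^{|T|+k}\ge\delta\gamma^3/144$.
\end{lemma}

\begin{proof}
Let $\theta=\gamma/2$. Set $\mu(S)=|\psi(S)|+\theta2^{-m}$ if $f(S)<1$, and set
$\mu(\emptyset)=1/\theta$ if $f(\emptyset)=1$. By (ii),
\begin{equation}\label{eq:mu}
 \sum_S\frac{\psi(S)^2}{\mu(S)}\le1+\theta,\qquad
 \sum_S\mu(S)(1-f(S))\le1+\theta,\qquad 2^m\mu(S)\ge\theta .
\end{equation}
Draw $b$ from the centered Gaussian distribution with covariance
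$\Xi=2^m\sum_S\mu(S)E_S$. Independently draw a uniform entry index $j$. Run the
preprocessing and then the query for the slice containing $j$. Let $\Omega_0$
and $\Omega_1$ be the sets read in these two stages, and let
$\Omega=\Omega_0\cup\Omega_1$.

The \emph{transcript} consists of $j$, the random coins, and the values read.
Each position that is read is determined by the earlier part of the transcript.
So, given the transcript, $b$ has its Gaussian law conditioned on $b_\Omega$,
while $\hat b_j$ is fixed. The error $\Delta=\hat b_j-(Fb)_j$ is then Gaussian
with variance
\begin{equation}\label{eq:sigma}
 \sigma^2(j,\Omega)=\min_{\operatorname{supp}(w)\subseteq\Omega}
 (w-Fe_j)^\top\Xi\,(w-Fe_j).
\end{equation}

\textbf{The reads miss most of a test vector.}
Let $Y=2^m\sum_S\psi(S)E_S=\sum_J\hat\psi(J)\Gamma_J$ and $y=Ye_j$. An entry of
$\Gamma_J$ vanishes unless its two indices differ in exactly the modes of $J$.
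Thus the matrices $\Gamma_J$ have disjoint supports. Also $|\hat\psi(J)|\le2$.
Consequently:
\begin{itemize}
\item every row of $Y$ has squared norm at most $4\cdot2^m$;
\item by (i), every entry of $Y$ is at most $2d^{-k/2}$ in absolute value;
\item an entry of $Y$ is zero unless its two indices agree on $T$.
\end{itemize}
The set $\Omega_0$ is independent of $j$, so
$\E\norm{y_{\Omega_0}}^2\le4q_0/d^N$. The set $\Omega_1$ is independent of the
coordinates of $j$ in $T$, so $\E\norm{y_{\Omega_1}}^2\le4q/d^{|T|+k}$. Call
$(j,\Omega)$ \emph{light} if $\norm{y_\Omega}^2\le4\beta/\delta$. By Markov's
inequality, this happens with probability at least $1-\delta$. Let $\sigma_0$ be
the least value of $\sigma(j,\Omega)$ over light pairs.

\textbf{Some light pair has small variance.}
Let $\mathcal E$ be the event that the oracle meets its guarantee. It does not
depend on $j$. By \eqref{eq:mu},
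\[
 \E[\Delta^2\mathbf 1_{\mathcal E}]\le\frac{\eps\,\tr((I-F)\Xi)}{2^md^N}
 =\eps\sum_S\mu(S)(1-f(S))\le\eps(1+\theta).
\]
Let $g$ be a standard Gaussian variable. Shifting a centered Gaussian or
increasing its variance cannot increase its mass on a symmetric interval. Hence,
for all $u\ge0$,
\[
 \Pr(\Delta^2>u\text{ and }\mathcal E)\ge\Pr(\sigma_0^2g^2>u)-2\delta .
\]
Choose $z$ with $\Pr(|g|>z)=2\delta$, and integrate over
$0\le u\le\sigma_0^2z^2$. This gives
\[
 \E[\Delta^2\mathbf 1_{\mathcal E}]
 \ge\sigma_0^2\big(\E\min\{g^2,z^2\}-2\delta z^2\big)
 =\sigma_0^2\,\E[g^2\mathbf 1_{|g|\le z}]\ge\sigma_0^2(1-\sqrt{6\delta}),
\]
where the last step uses Cauchy--Schwarz and $\E g^4=3$. Therefore
$\sigma_0^2\le\eps'(1+\theta)$.

\textbf{Testing the best linear predictor.}
Fix a light pair attaining $\sigma_0$. Let $w$ be optimal in \eqref{eq:sigma},
and put $v=w-Fe_j$. Then
$\sigma_0^2=2^m\sum_S\mu(S)\norm{E_Sv}^2\ge\theta\norm v^2$. Since
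$\eps',\gamma\le1$ by (iii),
\[
 \norm w\le1+\sigma_0/\sqrt\theta\le1+2/\sqrt\gamma\le3/\sqrt\gamma .
\]
Using $\norm{E_Se_j}=2^{-m/2}$, Cauchy--Schwarz, and \eqref{eq:mu}, we also get
\[
 |y^\top v|\le2^{m/2}\sum_S|\psi(S)|\,\norm{E_Sv}
 \le\sigma_0\sqrt{1+\theta}\le\sqrt{\eps'}+\gamma/2 .
\]
On the other hand, $y^\top Fe_j=\sum_S\psi(S)f(S)\ge\sqrt{\eps'}+\gamma$. As $w$
is supported on $\Omega$, it follows that
\[
 \gamma/2\le y^\top w\le\norm{y_\Omega}\norm w
 \le\sqrt{4\beta/\delta}\cdot3/\sqrt\gamma .
\]
Rearranging proves the lemma.
\end{proof}

\subsection{The Hard Instances}

We identify subsets of $\Tc$ with points of $\{0,1\}^m$. Condition (i) then says
that $\psi$ is orthogonal to every polynomial of degree less than $k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=r$. Let $A^{(n)}$ be the $r\times r$ identity for $n\in T$, and let
$A^{(n)}=2^{-1/2}\bigl(\begin{smallmatrix}I\\W\end{smallmatrix}\bigr)$ for
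$n\notin T$. For the latter modes, $P_n=(I+\Gamma)/2$. Thus $F=E_\emptyset$ and
$z_T=Fb$, and \eqref{eq:oracle} is the guarantee in Lemma~\ref{lem:dual} with
$f$ the indicator of $\emptyset$.

Let $\eta=\eta_{k-1}(m)$, which is positive because $\gamma>0$. By averaging
over permutations, every polynomial $\pi$ on $\{0,1\}^m$ of degree less than $k$
satisfies $\eta|\pi(\emptyset)|\le\max_{S\ne\emptyset}|\pi(S)|$. So
$(\pi(S))_{S\ne\emptyset}\mapsto-\eta\pi(\emptyset)$ is a well-defined linear
functional of norm at most $1$ with respect to the maximum norm. By the
Hahn--Banach theorem, there are numbers $\psi(S)$ for $S\ne\emptyset$ with
\[
 \sum_{S\ne\emptyset}|\psi(S)|\le1\qquad\text{and}\qquad
 \sum_{S\ne\emptyset}\psi(S)\pi(S)=-\eta\pi(\emptyset)
\]
for all such $\pi$. Set $\psi(\emptyset)=\eta$. Then (i)--(iii) hold, and
Lemma~\ref{lem:dual} gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridgelower}]
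Take $T=\emptyset$, $d=r/2$, and $A^{(n)}=\frac12(I+\Gamma)+\frac1{20}(I-\Gamma)$.
Then $KK^\top=\sum_S100^{-|S|}E_S$, so $f(S)=1/(1+\lambda100^{|S|})$. This is
within $1/11$ of the indicator of $|S|\le\tau$. By Fact~\ref{fact:degree}(b),
there is a $k=\Omega(\sqrt{N\tau})$ such that every polynomial of degree less
than $k$ is at uniform distance at least $1/3-1/11>1/5$ from $f$. Duality gives
a $\psi$ that satisfies (i), has $\sum_S|\psi(S)|=1$, and has
$\sum_S\psi(S)f(S)\ge1/5$. Here $\eps'=1/100$, so Lemma~\ref{lem:dual} applies
with $\gamma=1/10$ and gives $q=\Omega(d^k)$. Finally, $d\ge\sqrt r$.
\end{proof}

It remains to verify the thresholds in Table~\ref{tab:steps}. A linear
polynomial satisfies $(m-1)p(0)=mp(1)-p(m)$. This gives
$\eta_1(m)=(m-1)/(m+1)$, attained by $1-2x/(m+1)$. The only constraint on the
values of a polynomial of degree less than $m$ is
$\sum_{j=0}^m(-1)^j\binom mjp(j)=0$, so $\eta_{m-1}(m)=1/(2^m-1)$. A quadratic
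satisfies $p(0)=2p(1)-2p(3)+p(4)$, so $\eta_2(4)=1/5$, attained by $1-x+x^2/5$.

\end{document}
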